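# Finding Approximate Local Minima Faster by Tracking the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm FastCubic of Agarwal, Allen-Zhu, Bullins, Hazan and Ma finds an $\varepsilon$-approximate local minimum with $\tilde O(\varepsilon^{-7/4})$ Hessian-vector products. Under the same assumptions, we prove a bound that is never larger, up to logarithmic factors, and that improves with the decay of the Hessian spectrum. It is $\tilde O(\varepsilon^{-8/5})$ when the Hessian is bounded and Lipschitz in Frobenius norm, and $\tilde O(\varepsilon^{-3/2})$ in nuclear norm. No deterministic method beats the exponent $8/5$, even for finding a critical point. For finite sums we obtain smaller running times that are still linear in the dimension, with applications to two-layer neural networks and generalized linear models.

# 1 Introduction

Non-convex training problems are generally too hard to solve globally, so one asks for a point at which neither the gradient nor the Hessian offers much descent. We consider

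$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

where $n=1$ covers general objectives. Following [18], we call $x$ an *$\varepsilon$-approximate local minimum* if

$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt{L\varepsilon}\,I,$$

where $L$ is the Lipschitz constant of $\nabla^2 f$. FastCubic [1] finds such a point with $\tilde O(n\varepsilon^{-3/2}+n^{3/4}\varepsilon^{-7/4})$ component Hessian-vector products.

This bound is now known to be optimal in the worst case for $n=1$ [21, 22, 24]. It is also optimal for $n\lesssim1/\varepsilon$ under averaged smoothness [24]. A better bound must therefore use more about the Hessian than its spectral norm. We use two quantities, for any integer $k$:

- $s_k$, a bound on the $(k+1)$-st singular value of the Hessian;
- $\Gamma_k$, the Lipschitz constant of the Hessian in the norm that sums the top $k$ singular values.

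For finite sums both refer to the stacked component Hessians (Definition 2.1).

**Theorem** (informal). *Suppressing $L$ and the initial gap, and for the best choice of $k$, an $\varepsilon$-approximate local minimum can be found with $\tilde O(\varepsilon^{-3/2})$ gradients and*

$$\tilde O\left(nk+\frac{n+n^{5/6}\Gamma_k^{1/3}}{\varepsilon^{3/2}}+\frac{n^{3/4}\sqrt{s_k}}{\varepsilon^{7/4}}\right)$$

*component Hessian-vector products. For $k\le n^{3/4}$ the remaining work is $\tilde O(d)$ per product counted in this bound.*

The case $k=0$ is the main theorem of [1]. To see what larger $k$ gives, call a function *$S_p$-smooth* if its Hessian is bounded and Lipschitz in the Schatten $p$-norm, with constants $O(1)$. Here $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms. The losses of a two-layer network are $S_2$-smooth at every width.

**Corollary 1.1.** *For the models specified in Appendix A, an $\varepsilon$-approximate local minimum can be found in time*

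$$\tilde O\left(\frac{nd}{\varepsilon^{3/2}}+\frac{n^{9/16}d}{\varepsilon^{7/4}}\right)\ \text{for two-layer networks},\qquad \tilde O\left(\frac{nd}{\varepsilon^{3/2}}\right)\ \text{for generalized linear models}.$$

*For two-layer networks with $\varepsilon^{-7/11}\le n\le\varepsilon^{-2}$, time $\tilde O(n^{2/3}d\,\varepsilon^{-5/3})$ suffices.*

For networks with $n=\varepsilon^{-a}$ and any $0<a<2$, this is polynomially faster than the bounds of both [1] and [24]. Table 1 compares oracle calls.

| Setting | Earlier bound | This paper |
|---|---|---|
| $n=1$ | $d+d^{1/3}\varepsilon^{-3/2}$ [2, 6] | $d+(1+\Gamma_d)^{1/3}\varepsilon^{-3/2}$, where $\Gamma_d\le d$ |
| $n=1$, Hessian bounded in nuclear norm | $\varepsilon^{-5/3}$ [15] | $\varepsilon^{-8/5}$ |
| $n=1$, $S_2$-smooth | $\varepsilon^{-17/10}$ [15] | $\varepsilon^{-8/5}$ |
| $n=1$, $S_1$-smooth | $\varepsilon^{-5/3}$ [15] | $\varepsilon^{-3/2}$ |
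| $S_2$-smooth $f_i$, $n\le\varepsilon^{-1/2}$ | $n^{3/4}\varepsilon^{-7/4}$ [1], $n\varepsilon^{-17/10}$ [15] | $n^{4/5}\varepsilon^{-8/5}$ |
| $S_2$-smooth $f_i$, $\varepsilon^{-1/2}\le n\le\varepsilon^{-2}$ | $\min\{n^{3/4}\varepsilon^{-7/4},\sqrt n\,\varepsilon^{-2}\}$ [1, 24] | $n^{2/3}\varepsilon^{-5/3}$ |

Table 1: Component gradients and Hessian-vector products, up to logarithmic factors, with $L=1$.

## 1.1 Related work

**Dimension-Free Methods.** Carmon et al. [4] obtained the rate $\varepsilon^{-7/4}$ independently of [1]. For $n\ge1/\varepsilon$, the optimal worst-case rate is $\tilde\Theta(n+\sqrt n\,\varepsilon^{-2})$ [24]. Closest to our setting, Liu et al. [15] assume a Hessian bounded in Schatten $p$-norm and obtain $\tilde O(\varepsilon^{-(7p+3)/(4p+2)})$. They extract the leading eigenspace anew for each subproblem.

**Methods that Reuse Curvature.** Lazy Hessian updates [7], combined with acceleration, reach a critical point with $\tilde O(d+d^{1/3}\varepsilon^{-3/2})$ gradients [2, 6]. The analysis in [2] permits approximate Hessians, so for critical points the second row of Table 1 could also be derived from it and a low-rank sketch. The gains in the other rows depend on updating the approximation only in the directions that have changed. Jiang, Mokhtari and Patitucci [13] learn the Hessian online and use $\tilde O(d^{1/4}\varepsilon^{-13/8})$ gradients. Their analysis works in Frobenius norm, where our exponent is $8/5<13/8$.

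**Borrowed Tools.** Low-rank preconditioners for SVRG appear in [11], and low-rank Hessians serve as control variates in [12]. Dyadic update schedules are used in interior point methods [14]. Our outer loop is a variant of [4, 19], and the two-level acceleration in our solver follows [9]. Appendix B uses the recursive gradient estimator of [8], with a second-order correction as in [23]. Our lower bound builds on zero-chains [5], their block version [22], and gates on many coordinates in the style of [3].

## 1.2 Our Techniques

Like FastCubic, we take $O(\varepsilon^{-3/2})$ steps, each of which solves a few shifted linear systems in the current Hessian. Four observations let these systems share work.

The *first observation* concerns the difference of the Hessians at two points a distance $\ell$ apart. If $\theta\ge2s_k$, it has at most $2\Gamma_k\ell/\theta$ singular values above $\theta$. The cost of learning it to accuracy $\theta$ is therefore proportional to $\ell$.

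Adding one such approximation per step would accumulate error. The *second observation* is that the binary expansion of $t$ writes the $t$-th Hessian as a sum of $O(\log t)$ differences, while each step of the path lies in only logarithmically many differences overall.

The *third observation* is that the subspaces found in this way also remove most of the variance across components. What remains of a component Hessian can be applied through products at earlier iterates, so nothing is stored per example.

Finally, one use of the stored subspaces costs $\tilde O(kd)$ time. The *fourth observation* is that an accelerated stochastic solver needs only one such use per $n^{3/4}$ sampled components.

# 2 Preliminaries and Main Theorem

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The Schatten and Ky Fan norms are $\|X\|_p=(\sum_j\sigma_j^p)^{1/p}$ and $\|X\|_{(k)}=\sum_{j\le k}\sigma_j$. As in [1], each $f_i$ is $C^2$ and

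$$\|\nabla^2f_i(x)\|\le L_2,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad f(x_0)-\inf f\le D.\tag{2.1}$$

Put

$$\eta=\sqrt{L\varepsilon},\qquad r=\frac{\eta}{2L},\qquad N=1+\frac{D\sqrt L}{\varepsilon^{3/2}}.$$

By increasing $L_2$ we may assume $\eta\le L_2$. A gradient of $f$ costs time $\mathbb T_g$. A *product* is one evaluation of $\nabla^2f_i(x)v$, and costs time $\mathbb T_{h,1}\ge d$. Arithmetic is over the reals.

**Definition 2.1.** Let $\mathcal H(x)\in\mathbb R^{nd\times d}$ be the vertical stack of the matrices $n^{-1/2}\nabla^2f_i(x)$. For $0\le k\le d$, set

$$s_k=\sup_x\sigma_{k+1}(\mathcal H(x)),\qquad\Gamma_k=\sup_{x\ne y}\frac{\|\mathcal H(x)-\mathcal H(y)\|_{(k)}}{\|x-y\|}.$$

We always have $s_0\le L_2$, $s_d=0$ and $\Gamma_0=0$. If $n=1$ then $\Gamma_k\le kL$, while for $n>1$ and $k\ge1$ it may be infinite. A finite sum can always be treated as a single function whose products cost $n\mathbb T_{h,1}$.

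The failure probability is $\zeta$. The notation $\tilde O$ hides powers of $\log(ndNL_2/(\eta\zeta))$, and of $\log(1/\xi)$ for a solve with relative error $\xi$. "With high probability" means with failure probability small enough for a union bound over the whole run.

## 2.1 Main Results

> **Theorem 1.** *Assume (2.1), and for $0\le k\le d$ let*
> $$\mathcal Q_k=nk+N\left(n+n^{5/6}(\Gamma_k/L)^{1/3}+n^{3/4}\sqrt{s_k/\eta}\right).$$
> *With probability $1-\zeta$, an $\varepsilon$-approximate local minimum can be found*
> - *with $\tilde O(N)$ gradients of $f$ and $\tilde O(\min_k\mathcal Q_k)$ products, or*
> - *in total time $\tilde O\big(N\,\mathbb T_g+\min_k\mathcal Q_k\cdot(\mathbb T_{h,1}+kd/n^{3/4})\big)$.*
>
> *The algorithm does not need to know any $s_k$ or $\Gamma_k$.*

In the next two statements $L$, $L_2$ and $D$ are constants and $\varepsilon\le1$.

**Corollary 2.2.** *The number of products in Theorem 1 is*

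(a) $\tilde O(\varepsilon^{-(7p+2)/(4p+2)})$ *if $n=1$ and $f$ is $S_p$-smooth;*

(b) $\tilde O(\varepsilon^{-(7p+9)/(4p+6)})$ *if $n=1$ and $\sup_x\|\nabla^2f(x)\|_p=O(1)$;*

(c) $\tilde O(n\varepsilon^{-3/2}+n^{4/5}\varepsilon^{-8/5})$ *if every $f_i$ is $S_2$-smooth.*

The first term in (c) dominates when $n\ge\varepsilon^{-1/2}$. Sampling the gradients removes it.

> **Theorem 2.** *Let every $f_i$ be $S_2$-smooth and let $\varepsilon^{-1/2}\le n\le\varepsilon^{-2}$. With probability $1-\zeta$, an $\varepsilon$-approximate local minimum can be found with $\tilde O(n^{2/3}\varepsilon^{-5/3})$ component gradients and products, and $\tilde O(n^{2/3}d\,\varepsilon^{-5/3}+n^{-1/4}d\,\varepsilon^{-9/4})$ arithmetic operations.*

> **Theorem 3.** *Let $2\le p<\infty$. Any deterministic algorithm that queries values, gradients and Hessian-vector products needs $\Omega(\varepsilon^{-(7p+2)/(4p+2)})$ queries to find a point with $\|\nabla f(x)\|\le\varepsilon$, on some $S_p$-smooth $f$ whose smoothness constants and initial gap are at most $1$.*

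The exponent in Theorem 3 equals that in Corollary 2.2(a). Our algorithm is randomized, however, and we prove no lower bound for randomized algorithms or for $p<2$.

**Known Subroutines.** We use the following results.

**Theorem 2.3** (subspace iteration [16, Theorem 1]; power method). *Let $G\succeq0$ be $d\times d$ and $1\le\ell\le d$. With $\tilde O(\ell)$ multiplications by $G$ and $\tilde O(\ell^2d)$ arithmetic, one can compute $V$ with $\ell$ orthonormal columns such that $\|(I-VV^\top)G\|\le2\sigma_{\ell+1}(G)$ with probability $0.99$. With $\tilde O(1)$ multiplications, one can compute a number that lies in $[\|G\|/2,\|G\|]$ with high probability.*

**Theorem 2.4** (accelerated gradient descent [17, Section 2.2]). *Let $\phi$ be $1$-smooth and $1/q$-strongly convex with minimizer $z^*$, and let $\beta=\frac{\sqrt q-1}{\sqrt q+1}$. The iteration $y_j=z_j+\beta(z_j-z_{j-1})$, $z_{j+1}=y_j-\nabla\phi(y_j)$, with $z_{-1}=z_0$, satisfies*

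$$\phi(z_j)-\phi(z^*)\le(1-q^{-1/2})^j\left(\phi(z_0)-\phi(z^*)+\tfrac1{2q}\|z_0-z^*\|^2\right).$$

# 3 Our Hessian Tracking Algorithm

The algorithm has one parameter $\theta\in[\eta,4L_2]$. Set

$$T=\lceil800N\rceil,\qquad J=\lfloor\log_2T\rfloor+2,\qquad\lambda=6J\theta.$$

A *shift* is a number $\mu=2^j\eta\le8L_2+2\lambda$ with $j\ge0$ an integer. It is *safe* for $H$ if $H\succeq-\frac\mu2I$. Let $\mu_0$ be the smallest shift that is at least $4L_2$.

---
**Algorithm 1** TrackedNewton$(f,x_0,\varepsilon,\theta)$

For $t=0,1,2,\dots$:

1. Pass $x_t$ to the data structure Track. Let $g=\nabla f(x_t)$, and let $H$ denote $\nabla^2f(x_t)$.
2. For $\mu=\mu_0,\mu_0/2,\dots,2\eta$:
   - Find a unit $v$ with $v^\top(H+\mu I)v\le\frac76\lambda_{\min}(H+\mu I)$ and $g^\top v\le0$.
   - If $v^\top Hv\le-\mu/8$, set $x_{t+1}=x_t+\frac r2v$ and go to the next $t$.
3. If $\|g\|\le3\varepsilon/4$, **return** $x_t$.
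4. Find $h$ with $\|(H+\eta I)h+g\|\le\eta\|h\|/8$.
5. Set $x_{t+1}=x_t+\min\{1,r/\|h\|\}\,h$.
---

Track solves the linear systems needed in Lines 2 and 4. In its analysis $k$ is any integer with $2s_k\le\theta$, and a *low-rank operation* means $\tilde O((k+1)d)$ arithmetic.

> **Theorem 4** (guarantees of Track). *Suppose Track receives at most $T$ points, one at a time, with consecutive distances at most $r$. With high probability:*
>
> (a) *Processing all the points takes $\tilde O(nU)$ products and $\tilde O(U)$ low-rank operations, where $U=k+T+\Gamma_kTr/\theta$.*
>
> (b) *If $H$ is the Hessian at the latest point and $\mu$ is safe for $H$, then $(H+\mu I)^{-1}c$ can be computed to relative error $\xi$ with $\tilde O(n+n^{3/4}\sqrt{\theta/\eta})$ products and $\tilde O(\sqrt{\theta/\eta})$ low-rank operations.*

**Roadmap.** Section 4 derives Theorem 1 from Theorem 4. Section 5 constructs Track, and Section 6 gives its solver. The appendices prove the corollaries and Theorems 2 and 3.

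# 4 Theorem 4 implies Theorem 1

The next lemma allows inexact $g$ and $H$, which Appendix B will need.

**Lemma 4.1.** *Suppose each iteration uses a vector $g$ and a symmetric matrix $H$ with*

$$\|g-\nabla f(x_t)\|\le\varepsilon/1000,\qquad\|H-\nabla^2f(x_t)\|\le\eta/1000.$$

*Then every shift used in Lines 2 and 4 is safe, and Algorithm 1 returns an $\varepsilon$-approximate local minimum within $T$ iterations.*

*Proof.* The shift $\mu_0$ is safe because $\|H\|\le2L_2$. Suppose $\mu$ is safe and $\lambda_{\min}(H)<-\mu/4$. Then $v^\top(H+\mu I)v\le\frac76\cdot\frac34\mu$, so $v^\top Hv\le-\mu/8$ and a step is taken. Hence, if no step is taken, $\mu/2$ is safe. On reaching Line 3 we thus have $H\succeq-\frac\eta2I$, and any returned point is correct.

Let $\delta=\eta^3/L^2=\varepsilon^{3/2}/\sqrt L$ and $m(s)=g^\top s+\frac12s^\top Hs+\frac L6\|s\|^3$. For $\|s\|\le r$, Taylor's theorem gives

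$$f(x_t+s)-f(x_t)\le m(s)+\frac{\varepsilon r+\eta r^2/2}{1000}\le m(s)+\frac\delta{1000}.$$

A step from Line 2 has $v^\top Hv\le-\eta/4$, so $m(\frac r2v)\le-\frac\delta{128}+\frac\delta{384}=-\frac\delta{192}$.

For a step from Line 5, put $A=H+\eta I\succeq\frac\eta2I$ and $\alpha=\min\{1,r/\|h\|\}$. Since $g^\top h\le-h^\top Ah+\eta\|h\|^2/8$ and $H\preceq A$,

$$m(\alpha h)\le-\frac\alpha2h^\top Ah+\frac{\alpha\eta}8\|h\|^2+\frac{\alpha\eta}{12}\|h\|^2\le-\frac{\alpha\eta}{24}\|h\|^2.$$

If $\|h\|>r$, this is at most $-\delta/96$. Otherwise call the step *short*. After a short step,

$$\|\nabla f(x_{t+1})\|\le\frac98\eta r+\frac L2r^2+\frac{\varepsilon+\eta r}{1000}<0.69\,\varepsilon.$$

The next iteration therefore steps in Line 2 or returns, and two short steps are never consecutive. Any two consecutive steps decrease $f$ by at least $\frac\delta{192}-\frac{2\delta}{1000}\ge\frac\delta{400}$. There are at most $800D/\delta+2\le T$ iterations. □

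*Proof of Theorem 1 from Theorem 4.* Line 4 is one solve with relative error $\eta/(50L_2)$. Line 2 is inverse iteration: we normalize $(H+\mu I)^{-\ell}z$ for a standard Gaussian $z$. The weight of the eigenvalues above $1.1\lambda_{\min}(H+\mu I)$, relative to that of the smallest one, shrinks by a factor $1.1^{2\ell}$. The condition number is $O(L_2/\eta)$, so with high probability $\ell=\tilde O(1)$ solves with $\log(1/\xi)=\tilde O(1)$ suffice.

Thus, whenever $\theta\ge2s_k$, Algorithm 1 uses $O(N)$ gradients and

$$\tilde O\left(nk+N\left(n+n\,\frac{\Gamma_k\eta}{L\theta}+n^{3/4}\sqrt{\theta/\eta}\right)\right)\tag{4.1}$$

products. The number of low-rank operations is at most (4.1) divided by $n^{3/4}$. Let

$$\theta_k=\max\{\eta,\ 2s_k,\ \eta\,n^{1/6}(\Gamma_k/L)^{2/3}\}.$$

For $\theta\in[\theta_k,2\theta_k]$, the bound (4.1) is $\tilde O(\mathcal Q_k)$.

Now run one copy of the algorithm for each of $\theta=\eta,2\eta,4\eta,\dots$, up to the first value that is at least $2L_2$, and stop when any copy returns. Give the copies equal numbers of products for the first claim, and equal time for the second. Every copy is correct with high probability, since $k=d$ is always admissible in Theorem 4.

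If $\theta_k\le2L_2$, some copy has $\theta\in[\theta_k,2\theta_k]$. Otherwise the last copy has $2s_0\le\theta\le2\theta_k$, and (4.1) with $0$ in place of $k$ is again $\tilde O(\mathcal Q_k)$. □

# 5 Maintaining a Low-Rank Split of the Hessian

**Main Lemma 1.** *Suppose $T'\le T$ points arrive one at a time and form a path of length $P$. With high probability, after receiving $x_t$, Track holds a split into symmetric matrices*

$$\nabla^2f(x_t)=S+\frac1n\sum_{i=1}^nR_i$$

*with the following properties.*

(a) $\frac1n\sum_iR_i^2\preceq(2J\theta)^2I$, *and* $\|R_i\|\le2JL_2$ *for every $i$.*

(b) *For a list $\mathcal I$ of indices, computing $\sum_{i\in\mathcal I}R_iy$ takes $\tilde O(|\mathcal I|)$ products and one low-rank operation. Multiplying by $S$ takes one low-rank operation. So does multiplying by $(S+(\mu+2\lambda)I)^{-1}$, for any shift $\mu$ for which this inverse exists.*

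(c) *The total cost of maintenance is $\tilde O(nU)$ products and $\tilde O(U)$ low-rank operations, where $U=k+T'+\Gamma_kP/\theta$.*

*Proof.* For $u\ge1$, let $\pi(u)$ be $u$ with its lowest nonzero binary digit cleared. Define

$$\Delta_{u,i}=\nabla^2f_i(x_u)-\nabla^2f_i(x_{\pi(u)}),\qquad\Delta_{0,i}=\nabla^2f_i(x_0).$$

Let $\bar\Delta_u$ be the average of the $\Delta_{u,i}$, and let $\Delta_u$ be the stack of the $n^{-1/2}\Delta_{u,i}$. The set $C(t)=\{t,\pi(t),\pi(\pi(t)),\dots,0\}$ has at most $J$ elements, and

$$\nabla^2f_i(x_t)=\sum_{u\in C(t)}\Delta_{u,i},\qquad C(t)\subseteq C(t-1)\cup\{t\}.$$

Let $\rho_u$ be the number of singular values of $\Delta_u$ that exceed $\theta$.

**Claim 5.1.** *Each $\rho_u\le2k$, and $\sum_u\rho_u\le k+2J\Gamma_kP/\theta$.*

We have $\rho_0\le k$. For $u\ge1$, Weyl's inequality gives $\sigma_{2k+1}(\Delta_u)\le2s_k\le\theta$, so $\rho_u\le2k$. Therefore

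$$\theta\rho_u\le\|\Delta_u\|_{(2k)}\le2\|\Delta_u\|_{(k)}\le2\Gamma_k\|x_u-x_{\pi(u)}\|.$$

The intervals $(\pi(u),u]$ of any one length are disjoint, and at most $J$ lengths occur. Hence $\sum_u\|x_u-x_{\pi(u)}\|\le JP$, which proves the claim.

**Claim 5.2.** *With $\tilde O(n(\rho_u+1))$ products and $\tilde O(\rho_u+1)$ low-rank operations we can find, with high probability, a matrix $V_u$ with at most $2\rho_u$ orthonormal columns such that $\Pi_u=I-V_uV_u^\top$ satisfies $\|\Delta_u\Pi_u\|\le2\theta$.*

One multiplication by $G=\Delta_u^\top\Delta_u=\frac1n\sum_i\Delta_{u,i}^2$ takes at most $4n$ products. Try $\ell=0,1,2,4,\dots$, capped at $d$. For each $\ell$ make $\tilde O(1)$ independent runs of subspace iteration, where $\ell=0$ gives the empty matrix. Accept the first result for which the power method estimates $\|\Pi_uG\Pi_u\|$ to be at most $2\theta^2$.

An accepted result has $\|\Delta_u\Pi_u\|^2\le4\theta^2$. Once $\ell\ge\rho_u$ we have $\sigma_{\ell+1}(G)\le\theta^2$, so by Theorem 2.3 some run is accepted with high probability. This proves the claim.

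*The split.* When $x_u$ arrives, Track computes $V_u$ and $W_u=\bar\Delta_uV_u$. It keeps $x_u,V_u,W_u$ for as long as $u\in C(t)$. Set

$$R_i=\sum_{u\in C(t)}\Pi_u\Delta_{u,i}\Pi_u,\qquad S=\sum_{u\in C(t)}\left(W_uV_u^\top+V_u(\Pi_uW_u)^\top\right).$$

The $u$-th term of $S$ equals $\bar\Delta_u-\Pi_u\bar\Delta_u\Pi_u$, so this is a symmetric split of $\nabla^2f(x_t)$. By the triangle inequality,

$$\Big(\frac1n\sum_i\|R_iy\|^2\Big)^{1/2}\le\sum_{u\in C(t)}\|\Delta_u\Pi_uy\|\le2J\theta\|y\|.$$

Together with $\|\Delta_{u,i}\|\le2L_2$, this gives (a). The first statement of (b) follows from

$$\sum_{i\in\mathcal I}R_iy=\sum_{u\in C(t)}\Pi_u\sum_{i\in\mathcal I}\Delta_{u,i}(\Pi_uy).$$

*The inverses.* Store $S=XY^\top$, where $X$ and $Y$ have $w=O(Jk)$ columns and unused columns are zero. For $\gamma=\mu+2\lambda$,

$$(\gamma I+XY^\top)^{-1}=\gamma^{-1}\left(I-X(\gamma I+Y^\top X)^{-1}Y^\top\right),$$

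and either inverse exists exactly when the other does. For each of the $\tilde O(1)$ shifts, Track keeps a QR factorization of $\gamma I+Y^\top X$. This gives the rest of (b).

Replacing a column of $X$ or $Y$ changes $Y^\top X$ by a rank-one matrix that is computable in $O(wd)$ time. Each factorization is then updated in $O(w^2)$ time, whether or not the matrix is singular [10, Section 6.5]. As $k\le d$, this is one low-rank operation. When the columns run out we double $w$ and rebuild, charging the cost to the preceding insertions.

Each $u$ enters and leaves $C(t)$ at most once, so there are $O(\sum_u\rho_u)$ replacements. Claims 5.1 and 5.2 now give (c). □

# 6 Solving the Shifted Systems

**Main Lemma 2.** *Let $H=S+\frac1m\sum_{i=1}^mR_i$ be a split into symmetric matrices, accessible as in Main Lemma 1(b), with $\|H\|\le2L_2$ and $\frac1m\sum_iR_i^2\preceq\lambda^2I$. If $\mu$ is safe for $H$, then $(H+\mu I)^{-1}c$ can be computed to relative error $\xi$, with high probability, using $\tilde O(m+m^{3/4}\sqrt{\lambda/\mu})$ products and $\tilde O(1+\sqrt{\lambda/\mu})$ low-rank operations.*

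*Proof.* Put $A=H+\mu I\succeq\frac\mu2I$ and $z^*=A^{-1}c$. Given a matrix $M$ with $A\preceq M\preceq qA$, start from $z_{-1}=z_0=0$ and iterate

$$y_j=z_j+\beta(z_j-z_{j-1}),\qquad z_{j+1}=y_j-M^{-1}(Ay_j-c)+M^{-1/2}\nu_j.\tag{6.1}$$

Here $\beta$ is as in Theorem 2.4, and $\nu_j$ records the error made in step $j$. Let $e_j=M^{1/2}(z_j-z^*)$ and $W=I-M^{-1/2}AM^{-1/2}$. Then $e_{j+1}=W((1+\beta)e_j-\beta e_{j-1})+\nu_j$, so

$$e_j=\bar e_j+\sum_{i<j}p_{j-1-i}(W)\,\nu_i,\tag{6.2}$$

where $\bar e_j$ is the error-free solution and $p_i$ is the impulse response of the recurrence.

Apply Theorem 2.4 along each eigenvector of $W$, to a one-dimensional quadratic with curvature in $[1/q,1]$. This gives

$$\|\bar e_j\|^2\le2(1-q^{-1/2})^j\|e_0\|^2.$$

An eigenvalue $w$ of $W$ lies in $[0,1-1/q]$, and $1-1/q=4\beta/(1+\beta)^2$. The roots $X_1,X_2$ of $X^2-(1+\beta)wX+\beta w$ are therefore conjugate, with modulus $\sqrt{\beta w}\le1-q^{-1/2}$. Since $p_i(w)=\sum_{a=0}^iX_1^aX_2^{i-a}$, we get $\|p_i(W)\|\le(i+1)(1-q^{-1/2})^i$. Hence

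$$\sum_i\|p_i(W)\|\le q,\qquad\sum_i\|p_i(W)\|^2\le2q^{3/2}.\tag{6.3}$$

**Case 1: $\mu\ge\lambda/\sqrt m$.** Take $M=S+(\mu+2\lambda)I$. By Jensen's inequality $\|H-S\|\le\lambda$, so $A+\lambda I\preceq M\preceq A+3\lambda I$. We may thus take $q=1+6\lambda/\mu\le7\sqrt m$.

In each step, replace $\frac1m\sum_iR_iy_j$ by an average over $b=\lceil2000q^{3/2}\rceil$ fresh uniform indices. The $\nu_j$ are then martingale differences. Since $M\succeq\lambda I$,

$$\mathbb E\|\nu_j\|^2\le\frac\lambda b\,\mathbb E\|y_j\|^2\le\frac1b\,\mathbb E\|M^{1/2}y_j\|^2.$$

Suppose inductively that $\mathbb E\|e_i\|^2\le4\|e_0\|^2$ for all $i<j$. Because $M^{1/2}y_i=(1+\beta)e_i-\beta e_{i-1}-e_0$, we have $\mathbb E\|\nu_i\|^2\le49\|e_0\|^2/b$ for $i<j$. The terms of (6.2) are uncorrelated, so

$$\mathbb E\|e_j\|^2\le\left(2(1-q^{-1/2})^j+\tfrac1{20}\right)\|e_0\|^2.$$

This completes the induction. At $j=\lceil4\sqrt q\rceil$ the factor is below $1/10$.

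These steps use $O(q^2)=O(m)$ samples and $O(\sqrt q)$ low-rank operations. We then compute the residual exactly, with $\tilde O(m)$ products, and restart on it. By Markov's inequality, $\tilde O(1)$ restarts give the required accuracy. Passing to the Euclidean norm affects only logarithmic factors.

**Case 2: $\mu<\lambda/\sqrt m$.** Choose the shift $\mu'\in[\lambda/\sqrt m,2\lambda/\sqrt m)$. It exceeds $\mu$ and is therefore safe. Take $M=H+\mu'I$ and $q=2\mu'/\mu$, so that $A\preceq M\preceq qA$.

Run (6.1) with exact multiplications by $A$, and apply $M^{-1}$ by Case 1. An inverse polynomial accuracy in these inner solves ensures $\|\nu_j\|\le\max_{i\le j}\|e_i\|/(10q)$. By (6.2), (6.3) and induction, $\|e_j\|\le2\|e_0\|$ for all $j$, and $\|e_j\|\le\|e_0\|/2$ at $j=\lceil4\sqrt q\rceil$.

With restarts there are $\tilde O(m^{-1/4}\sqrt{\lambda/\mu})$ steps. Each takes $\tilde O(m)$ products and $\tilde O(m^{1/4})$ low-rank operations. □

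**Final Proof of Theorem 4.** Part (a) is Main Lemma 1(c) with $P\le Tr$. Part (b) is Main Lemma 2 with $m=n$, since $\mu\ge\eta$ and $2J\theta\le\lambda=\tilde O(\theta)$. □

# Appendix

## A Proof of Corollaries 2.2 and 1.1

For a real $\kappa>0$, let $k=\min\{d,\lfloor\kappa\rfloor\}$. If $\mathcal H$ is $O(1)$-bounded in Schatten $p$-norm, then $s_k=O(\kappa^{-1/p})$. If it is $O(1)$-Lipschitz in that norm, Hölder's inequality gives $\Gamma_k=O(\kappa^{1-1/p})$.

*Proof of Corollary 2.2.* For (a), take $\kappa=\varepsilon^{-3p/(4p+2)}$. Both $\Gamma_k^{1/3}$ and $\sqrt{s_k/\eta}$ are then $O(\varepsilon^{-(p-1)/(4p+2)})$.

For (b), use $\Gamma_k\le kL$ and take $\kappa=\varepsilon^{-3p/(4p+6)}$. Both quantities are then $O(\varepsilon^{-p/(4p+6)})$.

For (c), we have $\|\mathcal H\|_2^2=\frac1n\sum_i\|\nabla^2f_i\|_2^2$, and likewise for differences. Hence

$$\mathcal Q_k=O\left(n\kappa+n\varepsilon^{-3/2}+n^{5/6}\kappa^{1/6}\varepsilon^{-3/2}+n^{3/4}\kappa^{-1/4}\varepsilon^{-7/4}\right).\tag{A.1}$$

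Take $\kappa=n^{-1/5}\varepsilon^{-3/5}$. In all three parts $\kappa\le\varepsilon^{-3/2}$, so the term $nk$ is dominated. □

**The models.** The data satisfy $\|a_i\|\le1$. The losses $\ell_i\ge0$ and the activation $\phi$ have their first three derivatives bounded by constants, and $f(x_0)=O(1)$.

- A *generalized linear model* has $f_i(x)=\ell_i(a_i^\top x)$.
- A *two-layer network* has $f_i=\ell_i\circ u_i$, where $u_i(x)=\sum_jc_j\phi(w_j^\top a_i)$. The hidden weights $x=(w_1,w_2,\dots)$ are trained, and the output weights are fixed with $\|c\|\le1$.

In both models a component gradient or product takes $O(d)$ time.

*Proof of Corollary 1.1.* For a network, $\nabla u_i$ has blocks $c_j\phi'(w_j^\top a_i)a_i$, and $\nabla^2u_i$ is block diagonal with blocks $c_j\phi''(w_j^\top a_i)a_ia_i^\top$. Both are $O(1)$-bounded and $O(1)$-Lipschitz in Frobenius norm. So is

$$\nabla^2f_i=\ell_i''(u_i)\nabla u_i\nabla u_i^\top+\ell_i'(u_i)\nabla^2u_i.$$

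Use (A.1) with $\kappa=\min\{n^{3/4},n^{-1/5}\varepsilon^{-3/5}\}$. Then $kd/n^{3/4}\le d$, and Theorem 1 gives time

$$\tilde O\left(d\,\big(n\varepsilon^{-3/2}+n^{4/5}\varepsilon^{-8/5}+n^{9/16}\varepsilon^{-7/4}\big)\right).$$

The middle term is at most $(n\varepsilon^{-3/2})^{3/5}(n^{9/16}\varepsilon^{-7/4})^{2/5}$, so it can be dropped. The last statement of the corollary follows from Theorem 2, since $n^{-1/4}\varepsilon^{-9/4}\le n^{2/3}\varepsilon^{-5/3}$ when $n\ge\varepsilon^{-7/11}$.

For a generalized linear model, $\nabla^2f=\frac1n\sum_i\ell_i''(a_i^\top x)a_ia_i^\top$ has rank at most $n$, and $f$ is $S_1$-smooth. Treat $f$ as a single function whose products cost $O(nd)$, and take $k=\min\{n,d,\lfloor\varepsilon^{-1/2}\rfloor\}$. Then $s_k=O(\sqrt\varepsilon)$ and $\Gamma_k=O(1)$. Hence $\mathcal Q_k=O(\varepsilon^{-3/2})$, while $kd\le nd$. □

## B Proof of Theorem 2

We use the matrix Freedman inequality [20]. Suppose a martingale of $d_1\times d_2$ matrices starts at zero, has increments of norm at most $B$, and has both predictable quadratic variations of norm at most $v$. Then with probability $1-\zeta$ its norm stays $O(\sqrt{v\ell}+B\ell)$, where $\ell=\log((d_1+d_2)/\zeta)$.

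All constants below may depend on $L$, $L_2$, $D$ and the Frobenius smoothness constants. Choose $\theta\in[\eta,4L_2]$ of order $n^{1/6}\varepsilon^{1/3}$. The range of $n$ gives $\varepsilon^{1/4}\lesssim\theta\lesssim1$ and

$$\theta^{-2}\lesssim\eta^{-1}\lesssim(\theta/\eta)^2\lesssim\sqrt n\,\theta/\eta.\tag{B.1}$$

Note that $T\sqrt n\,\theta/\eta=O(n^{2/3}\varepsilon^{-5/3})$. We make three changes to Algorithm 1.

**Tracking.** Pass $x_t$ to Track only when $\lfloor\theta/\eta\rfloor$ divides $t$. In between, add $\nabla^2f_i(x_t)-\nabla^2f_i(\tilde x)$ to $R_i$, where $\tilde x$ is the last point passed. Since $\|x_t-\tilde x\|\le\theta/(2L)$, this matrix has norm $O(\theta)$. After enlarging $\lambda$ by a constant factor, we have a split of $\nabla^2f(x_t)$ with

$$\tfrac1n\textstyle\sum_iR_i^2\preceq\frac14\lambda^2I,\qquad\|R_i\|=O(J).$$

Main Lemma 1 applies with some $k=O(\theta^{-2})$, and with $\Gamma_k=O(1/\theta)$, $P=O(1/\varepsilon)$ and $T'=O(1/(\varepsilon\theta))$. Maintenance therefore takes $\tilde O(n/(\varepsilon\theta^2))=\tilde O(n^{2/3}\varepsilon^{-5/3})$ products. As $k=O(n)$, its arithmetic is $\tilde O(d)$ times this bound.

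**Hessians.** In each iteration draw $m=\tilde O(\theta^2/\eta^2)$ uniform indices $i_j$, and use $H=S+\frac1m\sum_jR_{i_j}$. By Freedman's inequality:

- the average of the $R_{i_j}$ is within $\tilde O(\theta/\sqrt m+1/m)$ of its mean;
- the same bound holds for the average of the $R_{i_j}^2$.

By (B.1), a large enough logarithmic factor in $m$ gives $\|H-\nabla^2f(x_t)\|\le\eta/1000$ and $\frac1m\sum_jR_{i_j}^2\preceq\lambda^2I$.

Main Lemma 2 solves systems in $H$ with $\tilde O(\theta^2/\eta^2)$ products, which is within budget by (B.1). The low-rank operations of all these solves cost $\tilde O(T\sqrt{\theta/\eta}\,\theta^{-2}d)=\tilde O(n^{-1/4}d\,\varepsilon^{-9/4})$.

**Gradients.** Compute $g$ exactly every $\tau=\lceil\sqrt n\,\eta/\theta\rceil$ iterations. After any other step $s=x_{t+1}-x_t$, add to $g$ the vector $Ss$ and the average of

$$Z_i=R_is+\nabla f_i(x_{t+1})-\nabla f_i(x_t)-\nabla^2f_i(x_t)s$$

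over $b$ fresh uniform indices, using the split at $x_t$. The increment has conditional mean $\nabla f(x_{t+1})-\nabla f(x_t)$. Moreover $\mathbb E\|Z_i\|^2=O(\lambda^2r^2)$ and $\|Z_i\|=O(Jr)$.

By Freedman's inequality the error in $g$ stays $\tilde O(\theta r\sqrt{\tau/b}+r/b)$. By (B.1), this is at most $\varepsilon/1000$ for some $b=\tilde O(\tau\theta^2/\eta^2)$. The gradients cost $\tilde O(n+T(n/\tau+b))=\tilde O(n^{2/3}\varepsilon^{-5/3})$ calls and $O(T)$ low-rank operations.

The hypotheses of Lemma 4.1 thus hold with high probability, and the theorem follows. □

## C Proof of Theorem 3

The hard function consists of many slow chains, called stages. At any point at most one stage is switched on, which keeps the Schatten norm small. Notation is local to this appendix. Let $K$ be a large integer and put

$$m=\lfloor K^{(p-1)/(2p+1)}\rfloor,\qquad E=K^2,\qquad\alpha=K^{-3/4}.$$

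Then $m\le\sqrt K$ and $m^2(mK)^{1/p}\le K$.

### C.1 Construction

Fix smooth functions as follows. Their derivatives up to order three are bounded independently of $K$.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\Phi\ge0$, and $\Phi'$ has compact support, takes values in $[0,1]$, and equals $1$ on $[-2,2]$.
- $\chi=\chi_0^{10}$, where $\chi_0$ is nonincreasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1,\infty)$.
- $\varphi=1$ on $[0,1]$, and $s\varphi(s)$ is nondecreasing and is constant for $s\ge3$.
- $\psi(0)=\psi'(0)=0$ and $0\le\psi'\le1$. Also $\psi'=1$ on $(-\infty,-2]\cup[2,3K]$, and $\psi'=0$ on $[3K+1,\infty)$.

Let $\mathcal L$ be the Laplacian of the path on $3m$ vertices. Its second smallest eigenvalue is at least $4/(9m^2)$. Let $A=\frac1{10}I+\Lambda m^2\mathcal L$ for a large constant $\Lambda$. Let $a,b\in\mathbb R^{3m}$ be the indicator vectors of the first and last $m$ vertices, scaled to unit length.

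For $y=(y^1,\dots,y^K)\in(\mathbb R^{3m})^K$ and $t\in\mathbb R$, put $\iota_j=a^\top y^j$ and $o_j=b^\top y^j$, with $o_0=1$ and $\iota_{K+1}=t$. One stage is $G=Q-V$, where

$$Q(y)=\frac12\,\varphi\Big(\frac{\|y\|^2}{K^2}\Big)\sum_{j=1}^K(y^j)^\top Ay^j,\qquad V(y,t)=\sum_{j=1}^{K+1}\Psi(o_{j-1})\Phi(\iota_j).$$

In the variables $(y_1,t_1,\dots,y_E,t_E)$, define

$$Z_e=\sum_{i<e}\chi(t_i/K-2),\qquad\Theta_e=\chi(t_e/K-1)\,\chi(Z_e),$$

$$F=\sum_{e=1}^E\left(\frac\alpha2\|y_e\|^2-C_1\psi(t_e)+\Theta_e\,G(y_e,t_e)\right).$$

The constant $C_1\ge1$ is chosen below.

If $\Theta_e\ne0$, then $t_e<2K$, so $Z_i\ge1$ for all $i>e$. Hence at most one $\Theta_e$ is nonzero at any point. Each $\Theta_e$ is the tenth power of a smooth function whose partial derivatives are $O(1/K)$. Therefore its first three derivatives vanish wherever it does, and

$$|\partial_{t_i}\Theta_e|=O(\Theta_e^{9/10}/K).\tag{C.1}$$

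### C.2 Properties

**Claim C.1.** *We have $F(0)-\inf F=O(K^3)$. In Schatten $p$-norm, $\nabla^2F$ is $O(K)$-bounded and $O(1)$-Lipschitz.*

*Proof.* The gap follows from $F(0)\le0$, $\psi\le3K+1$ and $G\ge-O(K)$.

The first two terms of $F$ have diagonal Hessians of Frobenius norm $\alpha\sqrt{3mKE}=O(K)$ and $O(\sqrt E)=O(K)$. Both are $O(1)$-Lipschitz in Frobenius norm. This suffices because $p\ge2$.

For a function $g$, let $[g]_0,\dots,[g]_3$ be the suprema of $|g|$, $\|\nabla g\|$, $\|\nabla^2g\|_p$, and $\|\nabla^3g[h]\|_p$ over unit $h$. The product rule gives $[g_1g_2]_j=O(\sum_{i\le j}[g_1]_i[g_2]_{j-i})$.

- The function $z\mapsto Q(Kz)/K^2$ and its first three derivatives have operator norm $O(m^2)$. Its domain has dimension $3mK$, so $[Q]_j=O(m^2(mK)^{1/p}K^{2-j})=O(K^{3-j})$.
- The terms of $V$ depend on disjoint sets of at most two orthonormal coordinates. Hence $[V]_0=O(K)$, $[V]_1+[V]_2=O(\sqrt K)$ and $[V]_3=O(1)$.
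- We have $(\chi')^2+(\chi'')^2=O(\chi)$. So, on the set $\{Z_e\le1\}$, we get $\|\nabla Z_e\|=O(K^{-1})$, $\|\nabla^2Z_e\|_2=O(K^{-2})$ and $\|\nabla^3Z_e[h]\|_2=O(K^{-3})$. The chain rule gives $[\Theta_e]_j=O(K^{-j})$.

Thus $[\Theta_eG]_j=O(K^{3-j})$. At most one stage contributes at each point, and the claim follows. □

**Claim C.2.** *If $t_E=0$, then $\|\nabla F\|>1/8$.*

*Proof.* Suppose $\|\nabla F\|\le1/8$. We first bound the effect of switching stages.

Since $\Psi'$ and $\Phi'$ have compact support, $\langle\nabla_yV,y\rangle\le C_0K$ for a constant $C_0$. Combining $\langle\nabla_{y_i}F,y_i\rangle\le\|y_i\|/8$ with $\|y_i\|/8\le\frac\alpha2\|y_i\|^2+K^{3/4}$ gives, for each $i$,

$$\frac\alpha2\|y_i\|^2+\Theta_i\langle\nabla Q(y_i),y_i\rangle\le K^{3/4}+C_0K\Theta_i.$$

The function $Q$ is nondecreasing along rays, so $\|y_i\|^2=O(K^{7/4})<K^2$. Hence $Q$ is quadratic near $y_i$, and $2\Theta_iQ\le K^{3/4}+C_0K\Theta_i$.

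It follows that $Q\le C_0K$ or $\Theta_iQ\le K^{3/4}$. In the second case $\Theta_i^{9/10}Q\le K^{27/40}Q^{1/10}=O(K)$, because $Q=O(K^3)$. In both cases (C.1) gives

$$\Big|\sum_i(\partial_{t_e}\Theta_i)\,G(y_i,t_i)\Big|\le C_2\quad\text{for every }e,$$

where $C_2$ does not depend on $C_1$. Set $C_1=C_2+1$.

Let $e$ be the first index with $t_e<3K$. If $t_e\ge K$, then $\partial_{t_e}F\le-C_1+C_2=-1$, a contradiction. So $t_e<K$. Then $\Theta_e=1$, and $\partial_{t_e}\Theta_i=0$ for all $i$.

Suppose some $o_j<1$ in stage $e$, and take the first such $j$. The gradient of $F$ in block $j$ is

$$(A+\alpha I)y^j-\Phi'(\iota_j)\,a-\beta b,\qquad\text{where }0\le\beta=\Psi'(o_j)\Phi(\iota_{j+1})=O(1).$$

Its norm is at most $1/8$. For large $\Lambda$, the part of $y^j$ orthogonal to the all-ones vector $\mathbf 1$ therefore has norm at most $1/4$. Both $\iota_j$ and $o_j$ are then within $1/4$ of $\bar y=\mathbf 1^\top y^j/(3\sqrt m)$, and so $\bar y<5/4$.

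The inner product of the block gradient with $\mathbf 1/\sqrt m$ is

$$3\left(\tfrac1{10}+\alpha\right)\bar y-\Phi'(\iota_j)-\beta.$$

If $\bar y<-5/4$, this is at most $-3/8$. Otherwise $\Phi'(\iota_j)=1$, and it is at most $-1/4$ once $\alpha\le1/10$. Either way $\|\nabla F\|\ge1/(4\sqrt3)>1/8$, a contradiction.

Hence $o_K\ge1$, and $\partial_{t_e}F=-C_1\psi'(t_e)-\Phi'(t_e)\le-1$. This is again a contradiction. □

### C.3 Putting It All Together

Order the variables as $y_1,t_1,y_2,t_2,\dots$ and divide them into consecutive groups. In each block of length $3m$, the first $m$ coordinates form one group and so do the last $m$. Every other coordinate is its own group. There are more than $EKm$ groups, and $t_E$ is the last.

If $x$ is supported on the first $\ell$ groups, then $\nabla F(x)$ is supported on the first $\ell+1$. This follows from four facts:

- $A$ is tridiagonal, and the factor $\varphi$ contributes only a multiple of $y$ to $\nabla Q$.
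- $\Psi$ and $\Psi'$ vanish at $0$.
- $\Theta_e=0$ when $t_{e-1}=0$.
- $\psi'(t_e)$ and every $\partial_{t_e}\Theta_i$ vanish at $t_e=0$.

By differentiation, $\nabla^2F(x)v$ has the same support property when $v$ is also supported on the first $\ell$ groups.

Let $x_0=0$ and $f(x)=F(KO^\top x)/(CK^3)$, where $O$ has orthonormal columns and $C$ is a large constant. By Claim C.1, the gap and both Schatten constants of $f$ are at most $1$.

In a sufficiently large dimension we choose $O$ by the resisting oracle of [5]. On receiving the $\ell$-th query, choose the columns of group $\ell$ orthogonal to all earlier columns and to all query points and directions so far. The query then involves only groups before $\ell$, and its answer involves only columns already chosen.

Count the output as a query. Each of the first $EKm$ query points has $t_E=0$, so Claim C.2 gives $\|\nabla f\|>1/(8CK^2)$ there. With $K=\lfloor(8C\varepsilon)^{-1/2}\rfloor$ this exceeds $\varepsilon$, and

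$$EKm=K^3m=\Omega\big(\varepsilon^{-(7p+2)/(4p+2)}\big).\qquad\square$$
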